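\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Necessary and sufficient conditions for optimal stabilization in probability of stochastic systems of a random structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second Lyapunov method obtains a stabilizing control from a solution of the Bellman equation. In a stochastic system this control need not be the cheapest one that brings the state to zero with probability one. We give necessary and sufficient conditions of optimality for systems with Markov switches, Poisson perturbations and impulses at non-accumulating times. After a general criterion for nonlinear systems, we solve the linear-quadratic problem with a semidefinite state weight, for periodic data and for almost every realization of stationary data. The coefficients are bounded, the impulses have finite mean frequency, and the switching chains are finite and have no transient states. We assume no minimal distance between impulses, no detectability and no mean-square stabilizability. An optimal control exists for all initial data exactly when the cost-free uncontrolled motions with almost surely non-positive Lyapunov exponent decay exponentially, and the system is mean-square stabilizable modulo these motions. The optimal cost is given by the unique stationary non-negative solution of the Riccati equations that vanishes precisely on them. For bounded nonlinear perturbations of a solvable periodic problem, optimality is equivalent to an explicit growth condition on the Lyapunov function.
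\end{abstract}

\section{Introduction}

This paper deals with optimal stabilization of a stochastic differential equation whose coefficients are switched by a Markov chain, and whose solution jumps both at Poisson times and at prescribed times $t_k$. Among the controls that bring the state to zero with probability one, we look for the one that minimizes $\E\int W\,dt$, where $W\ge0$ is a running cost.

The usual tool is the second Lyapunov method \cite{Kats,Kh}. For these systems it was developed by Lukashiv, Litvinchuk, Malyk, Golebiewska and Nazarov \cite{L}. Their main theorem \cite[Theorem 2]{L} asserts that if a Lyapunov function $v$ solves the Bellman equation, and the minimizing control has positive running cost and finite total cost, then this control is stabilizing and optimal, with cost $v$. Their Theorem 3 applies this to a positive definite solution of Riccati equations. They also ask for a construction that needs no minimal distance between the $t_k$. The later papers \cite{L23,L25} give sufficient conditions for stability and stabilization when the $t_k$ accumulate.

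The proof of optimality in \cite{L} uses the implication $\E W\to0\Rightarrow\E v\to0$. It is described there as natural, but it is not among the hypotheses, and without it the assertion is false (Example 1). The difficulty is usually avoided in one of two ways. One assumes that the cost dominates $v$, as in \cite[Chapter 8]{Kh}, or more generally that the system is detectable. Alternatively, one compares only controls that stabilize in the mean square, as in \cite{DMS,SY} and in the recent work on regime-switching systems with jumps \cite{WLZ,DWXZ}. Neither approach settles the problem for stability in probability with a semidefinite cost. We prove the following.

\begin{enumerate}
\item For a nonlinear system, the conclusion of \cite[Theorem 2]{L} holds if and only if $v\le C(1+V)$ along a sequence of times, where $V$ is the optimal cost (Theorem 1). This criterion is elementary but implicit.
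\item For linear systems with periodic or stationary data, under condition (S) of Section \ref{s5}, we identify $V$ whenever it is finite (Theorem 2). We then give necessary and sufficient conditions for an optimal control to exist, and construct it (Theorem 3). These are the main results. The gaps between impulses may be arbitrarily small. The relevant Riccati solution is selected by Lyapunov exponents, and can differ from both the minimal and the mean-square stabilizing solution.
\item For bounded nonlinear perturbations of a solvable periodic linear problem with Riccati solution $G$, the conclusion of \cite[Theorem 2]{L} holds if and only if $v\le C(1+x^TGx+\ln^+|x|)$ at the multiples of the period (Theorem 4).
\end{enumerate}

For deterministic autonomous systems, Theorems 2 and 3 reduce to the classical theory of Willems \cite{W}. The description of the states that can be stabilized at arbitrarily small cost is a stochastic counterpart of null controllability with vanishing energy, due to Priola and Zabczyk \cite{PZ}. Riccati equations with stationary coefficients, without multiplicative noise, were studied by Bougerol \cite{B}. The domination idea in Theorem 1 comes from discrete-time dynamic programming \cite{Wh,YB}. The proofs in Section \ref{s5} adapt the stationary directions of Furstenberg and Kifer \cite{FK} and recurrence arguments of the kind used by Kesten \cite{Ke} and by Bougerol and Picard \cite{BP}.

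Section \ref{s2} states the problem. Section \ref{s3} collects the stability lemmas, and Section \ref{s4} gives the general criterion. Linear systems are treated in Section \ref{s5} and their nonlinear perturbations in Section \ref{s6}.

\section{Task definition}\label{s2}

Let $w$ be a finite-dimensional Wiener process, $\nu$ a Poisson measure with Euclidean marks and intensity $\Pi(dz)dt$, and $\widetilde\nu$ the centered measure. Let $K=\{t_1<t_2<\dots\}$ have finitely many points in each bounded interval.

The structure $\theta(t)=(\xi(t),\eta(t))$ takes values in a finite set $\mathbf Y\times\mathbf H$. At an atom $(t,z)$ of $\nu$, the chain $\xi$ moves from $y$ to a state $y^z$, where $\Pi\{z:y^z\ne y\}<\infty$. For $\theta=(y,h)$ we write $\theta^z=(y^z,h)$. This covers both a chain independent of the jumps of the phase vector and a chain whose transitions cause such jumps. The chain $\eta$ makes one step with transition matrix $(p_{hh'})$ at each $t_k$, driven by a new uniform random variable. These variables, $w$ and $\nu$ are independent, and together they are called the noise. Conditional expectation given the noise up to time $t$ is denoted by $\E_t$.

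For initial data $\theta(s)=\theta$, $x(s)=x_0\in\R^m$, consider
\begin{align}
dx&=a(t,\theta,x,u)\,dt+b(t,\theta,x,u)\,dw+\int c(t,\theta,x,u,z)\,\widetilde\nu(dz,dt),\qquad t\notin K,\label{sde}\\
\Delta x(t_k)&=g(t_k,\xi(t_k-),\eta(t_k),x(t_k-)),\qquad t_k>s,\label{imp}
\end{align}
with left limits of $\theta$ and $x$ on the right of \eqref{sde}. The coefficients are Borel. They are Lipschitz in $x$ with constant $L$ and bounded by $L(|x|+|u|)$, where $c$ is measured in $L^2(\Pi)$.

A control $u(t)\in\R^r$ is \emph{admissible} if it is predictable with respect to the noise after time $s$ and $\E\int_s^T|u|^2dt<\infty$ for all $T$. A \emph{feedback} is a Borel function $u(t,\theta,x)$ for which the closed system has a unique strong solution, measurable in the initial data, and produces an admissible control. For a Borel function $W\ge0$ put
\[
I_u(s,\theta,x_0)=\E\int_s^\infty W(t,\theta(t),x(t),u(t))\,dt .
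\]
We read the functional of \cite{L} in this way, with each interval $[t_k,t_{k+1})$ counted once, as the Bellman equation there requires.

\textbf{Definition 1.} A closed system is \emph{asymptotically stable in probability on the whole} if $x(t)\to0$ almost surely (a.s.) for all initial data, and $\PP\{\sup_{t\ge s}|x(t)|>\varepsilon\}\to0$ as $x_0\to0$ for all $s$, $\theta$ and $\varepsilon>0$.

\textbf{Definition 2.} An admissible control is \emph{stabilizing} for given initial data if $x(t)\to0$ a.s. The \emph{optimal cost} $V(s,\theta,x_0)$ is the infimum of $I_u$ over stabilizing controls. A stabilizing control is \emph{optimal} if $I_u=V<\infty$.

If the noise up to time $t$ is fixed, the remainder of a stabilizing control is a.s. again admissible and stabilizing, by Fubini's theorem. Hence every stabilizing control satisfies
\begin{equation}\label{tail}
V(t,\theta(t),x(t))\le \E_t\int_t^\infty W\,dt'\quad\text{a.s.}
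\end{equation}
Below, $C$ denotes constants that may change from line to line, and $|x|_G^2=x^TGx$.

\section{Stability in probability}\label{s3}

The first two lemmas are standard.

\textbf{Lemma 1.} If $t-s\le1$ and $(s,t]$ contains $k$ points of $K$, then
\[
\E\sup_{[s,t]}|x|^2\le C^{k+1}\Big(|x_0|^2+\E\int_s^t|u|^2dt'\Big).
\]
If bounded non-anticipating terms are added to the coefficients, the same holds with $1$ added inside the bracket.

\textit{Proof of Lemma 1.} Apply the Doob and Gronwall inequalities on each of the $k+1$ intervals between impulses. Each impulse multiplies the resulting bound by at most a constant. \textit{End of proof of Lemma 1.}

\textbf{Lemma 2.} Let $\varphi_1,\varphi_2,\varphi_3$ be continuous, strictly increasing and zero at zero. Suppose that $\varphi_1(|x|)\le v(t,\theta,x)\le\varphi_2(|x|)$. Suppose also that along the solutions of a closed system $W\ge\varphi_3(|x|)$, and that $v(t,\theta(t),x(t))+\int_s^tW\,dt'$ is a right-continuous supermartingale. Then the system is asymptotically stable in probability on the whole.

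\textit{Proof of Lemma 2.} The maximal inequality gives $\PP\{\sup|x|>\varepsilon\}\le\varphi_2(|x_0|)/\varphi_1(\varepsilon)$. Since $\int\varphi_3(|x|)dt<\infty$ a.s., we have $\liminf|x(t)|=0$. The non-negative supermartingale $v(t,\theta(t),x(t))$ converges a.s., so its limit is zero and $x(t)\to0$. \textit{End of proof of Lemma 2.}

We also need stability results for semidefinite Lyapunov functions. For the rest of this section, fix a probability space with a measure-preserving shift, not necessarily ergodic or invertible. A sequence is \emph{stationary} if its $n$-th term is its zeroth term composed with the $n$-th power of the shift. Put
\[
\chi(x_n)=\limsup_{n\to\infty}n^{-1}\ln|x_n| .
\]
Let $\Phi_n$ be a stationary sequence of $m\times m$ matrices, possibly singular, with $\ln^+|\Phi_0|$ integrable. Write $\Phi(n,j)=\Phi_{n-1}\cdots\Phi_j$. We use two known facts.

\textbf{(R)} (Birkhoff's theorem.) For a stationary sequence of events, a.s. either none occurs, or the times $n_1<n_2<\dots$ of occurrence have positive density. In the second case $n_i=O(i)$ and $n_{i+1}/n_i\to1$, and the sum of an integrable non-negative stationary sequence over $[n_i,n_{i+1}]$ is $o(n_i)$.

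\textbf{(O)} (Oseledets' theorem, see \cite{Ru}.) Almost surely $(\Phi(n,0)^T\Phi(n,0))^{1/2n}$ converges. For every $x\ne0$, the sequence $n^{-1}\ln|\Phi(n,0)x|$ tends to the logarithm of the largest eigenvalue of the limit in whose eigenspace $x$ has a non-zero component.

\textbf{Lemma 3.} Let $G_n\ge0$ be a stationary sequence of symmetric matrices whose kernels $N_n$ satisfy $\Phi_nN_n\subset N_{n+1}$. Suppose that a.s. $\chi(\Phi(n,0)y)\le0$ for all $y\in N_0$. Then, outside one null set, all sequences satisfying
\begin{equation}\label{rec}
x_{n+1}=\Phi_nx_n+f_n
\end{equation}
with $\chi(f_n)\le0$ and $\chi(|x_n|_{G_n})\le0$ have $\chi(x_n)\le0$. The statement remains true when all four inequalities for $\chi$ are strict.

\textit{Proof of Lemma 3.} Let $d_n=\dist(x_n,N_n)$, so that $d_{n+1}\le|\Phi_n|d_n+|f_n|$. Almost surely, for some integer $k$ the event $\{\dist(\cdot,N_n)\le k|\cdot|_{G_n}\}$ occurs at $n=0$. Let $n_i$ be its times of occurrence. By (R), for $n_i\le n<n_{i+1}$,
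\[
d_n\le e^{o(n)}\Big(k|x_{n_i}|_{G_{n_i}}+\sum_{n_i\le j<n}|f_j|\Big).
\]
Thus $\chi(d_n)\le\chi_*:=\max\{\chi(f_n),\chi(|x_n|_{G_n})\}$.

Let $y_n$ be the orthogonal projection of $x_n$ on $N_n$. Then $f_n'=y_{n+1}-\Phi_ny_n$ lies in $N_{n+1}$, and $|f'_n|\le|f_n|+|\Phi_n|d_n$. Since $|\Phi_n|\le e^{o(n)}$, we get $\chi(f_n')\le\chi_*$.

Take a rational $\lambda>\max_{y\in N_0}\chi(\Phi(n,0)y)$. Let $\ell_j\in[1,\infty]$ be the least number such that $|\Phi(n,j)y|\le \ell_je^{\lambda(n-j)}|y|$ for all $y\in N_j$ and $n\ge j$. This sequence is stationary, $\ell_0<\infty$, and
\[
\ln \ell_j\le\ln \ell_{j+1}+\ln^+|\Phi_j|+|\lambda| .
\]
Sum this inequality from $j$ up to the next time at which $\ell_n$ is below a fixed integer exceeding $\ell_0$. By (R), $\ln \ell_j=o(j)$. The formula $y_n=\Phi(n,0)y_0+\sum_{j<n}\Phi(n,j+1)f'_j$ now gives $\chi(y_n)\le\max\{\lambda,\chi_*\}$. Both assertions follow. \textit{End of proof of Lemma 3.}

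Let $Z_j=\{x:\chi(\Phi(n,j)x)\le0\}$. This subspace depends on the future matrices.

\textbf{Lemma 4.} Almost surely there are $\lambda>0$ and $C<\infty$, both random, such that every bounded solution of \eqref{rec} satisfies
\[
\dist(x_0,Z_0)\le C\sum_{n\ge0}e^{-\lambda n}|f_n| .
\]

\textit{Proof of Lemma 4.} Let $P_n$ be the orthogonal projection on $Z_n^\perp$. Since $Z_n$ is the preimage of $Z_{n+1}$ under $\Phi_n$, the map $P_{n+1}\Phi_n$ vanishes on $Z_n$ and is injective on $Z_n^\perp$. The stationary sequence $\dim Z_n^\perp$ is therefore non-decreasing, and so it is a.s. constant. Hence the product $U_n=P_n\Phi(n,0)$ of these maps is a bijection of $Z_0^\perp$ onto $Z_n^\perp$.

Lemma 3, with $G_n=P_n$ and $f_n=0$, shows that $\chi(U_nx)>0$ for every non-zero $x\in Z_0^\perp$. By (O), applied to the matrices $P_{n+1}\Phi_n$, the least singular value of $U_n$ on $Z_0^\perp$ grows exponentially. So $|U_n^{-1}|\le Ce^{-\lambda n}$. It remains to let $n\to\infty$ in
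\[
P_0x_0=U_n^{-1}P_nx_n-\sum_{j<n}U_{j+1}^{-1}P_{j+1}f_j .
\]
\textit{End of proof of Lemma 4.}

\section{Stabilization}\label{s4}

\textbf{Definition 3.} A Borel function $v(t,\theta,x)$ and a feedback $u^0$ form a \emph{Bellman pair} if:

1) $0\le v\le\varphi_2(|x|)$, with $\varphi_2$ as in Lemma 2;

2) for all initial data, all $t\ge s$ and all admissible controls,
\begin{equation}\label{bell}
v(s,\theta,x_0)\le\E\Big[\int_s^tW\,dt'+v(t,\theta(t),x(t))\Big],
\end{equation}
with equality for $u^0$;

3) the system closed by $u^0$ is asymptotically stable in probability on the whole.

Condition 2) is the integrated form of conditions 4 and 5 of \cite[Theorem 2]{L}. Condition 3) can be checked by Lemma 2. The conclusion asserted in that theorem is
\begin{equation}\label{concl}
v=I_{u^0}=V\quad\text{for all initial data.}
\end{equation}

\textbf{Example 1.} Take $dx=u\,dt+x\,dw$, $W=u^2$, $t_k=k$ and $g=0$. For $v=x^2$, the sum of $W$ and the generator applied to $v$ equals $(x+u)^2$. Its minimum is zero and is attained at $u^0=-x$. Under this feedback $W=x^2$ is positive definite and $\E x^2(t)=x_0^2e^{-t}$. So the hypotheses of \cite[Theorem 2]{L} hold, and $I_{u^0}=x_0^2$. However, $u=0$ gives $x(t)=x_0e^{w(t)-t/2}$. This system is asymptotically stable in probability on the whole, and the cost is zero.

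\textbf{Theorem 1.} For a Bellman pair of the system \eqref{sde}, \eqref{imp}, the following are equivalent:

1) the equalities \eqref{concl} hold;

2) there are $C<\infty$ and times $s_j\to\infty$ such that $v(s_j,\theta,x)\le C(1+V(s_j,\theta,x))$ for all $j,\theta,x$;

3) $\liminf_{t\to\infty}\E v(t,\theta(t),x(t))=0$ for all initial data and all stabilizing controls of finite cost.

\textit{Proof of Theorem 1.} Clearly 1) implies 2). Assume 2), and take a stabilizing control of finite cost. By \eqref{tail}, the variables $v(s_j,\theta(s_j),x(s_j))$ are bounded by $C(1+\E_{s_j}\int_s^\infty W\,dt)$, so they are uniformly integrable. They tend to zero a.s., because $x(t)\to0$. This gives 3).

Assume 3). Passing to the lower limit in \eqref{bell} gives $v\le V$. Equality in \eqref{bell} for $u^0$ gives $I_{u^0}\le v$. Finally $V\le I_{u^0}$, since $u^0$ is stabilizing. \textit{End of proof of Theorem 1.}

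Thus it is enough to know $V$ up to constants. For linear systems this leads to the question of where $V$ vanishes.

\section{Stabilization of linear systems}\label{s5}

Consider the system and the cost
\begin{align}
dx&=(Ax+Bu)\,dt+\sum_j(\sigma_jx+\beta_ju)\,dw_j+\int(\Gamma(z)x+\Lambda(z)u)\,\widetilde\nu(dz,dt),\label{lin}\\
x(t_k)&=J(t_k,\xi(t_k-),\eta(t_k))\,x(t_k-),\qquad W=x^TMx+u^TDu.\label{linimp}
\end{align}
All matrices are Borel functions of $(t,\theta)$ bounded by $L$, where $\Gamma$ and $\Lambda$ are measured in $L^2(\Pi)$. The weights are symmetric, with $M\ge0$ and $D\ge L^{-1}I$. We impose the following condition.

\textbf{(S)} The matrices and the set $K$ depend in a Borel way on a parameter $\alpha$ in a standard Borel probability space $(\mathcal A,\mu)$, with $L$ independent of $\alpha$. Shifting time by $1$ replaces $\alpha$ by $S\alpha$, where $S$ preserves $\mu$. The number of points of $K$ in $(0,1]$ is $\mu$-integrable. The chains $\xi$ and $\eta$ have no transient states.

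The parameter $\alpha$ is fixed and known to the controller, and $\E$ averages over the noise only. Hypotheses and conclusions in this section are understood for $\mu$-almost every $\alpha$ and for all $\theta$. Periodic and autonomous systems correspond to a one-point space $\mathcal A$, and then there is no exceptional set. Condition (S) also allows $K$ to be a realization of any stationary simple point process of finite intensity.

For a family $G=(G_\theta)$ of symmetric matrices, put $c=\Gamma(z)x+\Lambda(z)u$ and define matrices $\mathcal Q,\mathcal S,\mathcal R$, with $\mathcal Q,\mathcal R$ symmetric, by
\begin{align*}
x^T\mathcal Qx+2u^T\mathcal Sx+u^T\mathcal Ru={}&W+2x^TG_\theta(Ax+Bu)+\sum_j|\sigma_jx+\beta_ju|^2_{G_\theta}\\
&+\int\big(|x+c|^2_{G_{\theta^z}}-|x|^2_{G_\theta}-2x^TG_\theta c\big)\,\Pi(dz).
\end{align*}
If $G\ge0$, then $\mathcal R\ge D$. The Riccati equations are
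\begin{equation}\label{ric}
\begin{gathered}
\dot G+\mathcal Q-\mathcal S^T\mathcal R^{-1}\mathcal S=0\quad\text{a.e. between impulses},\\
G(t_k-,y,h)=\sum_{h'}p_{hh'}J(t_k,y,h')^TG(t_k,y,h')J(t_k,y,h').
\end{gathered}
\end{equation}
Solutions are right-continuous, and absolutely continuous between impulses. A solution is \emph{stationary} if it is $\mu$-measurable in $\alpha$ and $G(t+1,\theta;\alpha)=G(t,\theta;S\alpha)$.

Put $F=-\mathcal R^{-1}\mathcal S$, and let $|x(t)|_G$ be computed with the matrix $G(t,\theta(t))$. For a solution with $\mathcal R>0$ and any admissible control, It\^o's formula and Lemma 1 give
\begin{equation}\label{sq}
\E\Big[\int_s^tW\,dt'+|x(t)|_G^2\Big]=|x_0|_G^2+\E\int_s^t|u-Fx|^2_{\mathcal R}\,dt' .
\end{equation}
For a non-negative terminal value at time $t$, this identifies the local backward solution of \eqref{ric} with the optimal cost on $[s,t]$. That cost lies between zero and the cost of $u=0$. So the solution is non-negative and extends to $[0,t]$.

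A \emph{free motion} is a solution $\Phi(t,s)x_0$ with $u=0$. For initial time $0$ and initial structure $\theta$, define the subspaces
\begin{align*}
N^0(\theta)&=\{x_0:\ \text{the free motion has zero cost and }\chi(\Phi(n,0)x_0)\le0\text{ a.s.}\},\\
N^-(\theta)&=\{x_0:\ \text{the free motion has zero cost and }\chi(\Phi(n,0)x_0)<0\text{ a.s.}\}.
\end{align*}
They depend only on $M$ and the uncontrolled system. Write $N_n^0=N^0(\theta(n);S^n\alpha)$. By the Markov property, $\Phi(n+1,n)N_n^0\subset N_{n+1}^0$ a.s.

\textbf{Theorem 2.} Let (S) hold, and let $V$ be finite for all initial data. Then $V(s,\theta,x)=x^TG(s,\theta)x$, where $G$ is the unique stationary non-negative solution of \eqref{ric} such that
\begin{equation}\label{ker}
\ker G(0,\theta)=N^0(\theta).
\end{equation}

\textbf{Theorem 3.} Let (S) hold. The following are equivalent:

1) an optimal control exists for all initial data;

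2) $N^0=N^-$, and \eqref{ric} has a stationary non-negative solution satisfying \eqref{ker};

3) $N^0=N^-$, and for all initial data at time $0$ there is an admissible control for which
\begin{equation}\label{mod}
\E\dist(x(n),N_n^0)^2+\E\int_n^{n+1}|u|^2dt\to0\quad\text{exponentially fast;}
\end{equation}

4) $N^0=N^-$, and $V$ is finite for all initial data.

In this case the optimal control is unique and equals $u^0=Fx$, with $G$ from 2). The closed system is asymptotically stable in probability on the whole, and its solutions decay exponentially a.s.

To apply Section \ref{s3}, take strictly positive invariant distributions of $\xi$ and $\eta$. Their product $\pi$ is invariant for $\theta(t)$, whatever the set $K$ is. Let $\Omega$ be the space of triples $(\alpha,\theta(0),\text{noise})$, with the measure $\QQ=\mu\otimes\pi\otimes\PP$. We number the uniform variables separately in each unit interval, so the unit time shift preserves $\QQ$. Since $\pi>0$, whatever holds $\QQ$-a.s. holds $\PP$-a.s. for almost every $\alpha$ and every $\theta(0)$.

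Put $\Phi_n=\Phi(n+1,n)$ and $\Phi_n^*=\sup_{n\le t\le n+1}|\Phi(t,n)|$. Let $\kappa_n\ge1$ be the constant of Lemma 1 for $(n,n+1]$. By (S), $\ln\kappa_0$ is integrable, and by Jensen's inequality so is $\ln^+\Phi_0^*$. In particular $\kappa_n$ and $\Phi_n^*$ are at most $e^{o(n)}$. We have $N_n^0\subset Z_n$ a.s. The space $N^0$ is measurable in $\alpha$, being the common kernel of the finite-horizon costs of free motion and of the form $\E\dist(\cdot,Z_0)^2$.

For a process $x(t)$ put
\[
f_n^*=\sup_{n\le t\le n+1}|x(t)-\Phi(t,n)x(n)| .
\]
Then $x(n)$ satisfies \eqref{rec} with $|f_n|\le f_n^*$. For solutions of \eqref{lin}, \eqref{linimp}, Lemma 1 gives
\begin{equation}\label{force}
\E(f_n^*)^2\le\kappa_n\E\int_n^{n+1}|u|^2dt .
\end{equation}

\textbf{Lemma 5.} Fix $\theta(0)=\theta$. Let $x^i(t)$, $i\ge1$, be c\`adl\`ag processes, each tending to zero a.s. as $t\to\infty$, with non-random initial values $x^i(0)\to x_*$. Suppose that, as $i\to\infty$,
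\[
\sup_n\kappa_n^{-1}\E(f_n^{i*})^2\to0,\qquad \E\int_0^T|x^i|_M^2dt\to0\quad\text{for every }T.
\]
Then $x_*\in N^0(\theta)$.

\textit{Proof of Lemma 5.} By induction over unit intervals, $x^i\to\Phi(\cdot,0)x_*$ in probability, uniformly on bounded intervals. So this free motion has zero cost. For each rational $\lambda>0$ we have $\E\sum_ne^{-\lambda n}f_n^{i*}\to0$. Along a subsequence these sums tend to zero a.s., for all such $\lambda$ simultaneously. Lemma 4 now gives $x_*\in Z_0$ a.s. \textit{End of proof of Lemma 5.}

\textbf{Lemma 6.} There is at most one stationary non-negative solution of \eqref{ric} satisfying \eqref{ker}. For such a solution and $u=Fx$, the sequence $\E|x(n)|_G^2$ decays exponentially and \eqref{mod} holds.

\textit{Proof of Lemma 6.} Take $u=Fx$. By \eqref{sq}, $|x(n)|_G^2$ is a supermartingale. Let $q_n(\alpha)\in[0,1]$ be the least number such that $\E|x(n)|_G^2\le q_n|x_0|_G^2$ for all initial data at time $0$. This sequence is non-increasing, and $q_{n+j}(\alpha)\le q_n(\alpha)q_j(S^n\alpha)$.

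Suppose that $q_n=1$ for all $n$. The sets
\[
\{(\theta,x_0):\ x_0\perp N^0(\theta),\ |x_0|_G^2=\E|x(n)|_G^2=1\}
\]
are then non-empty, compact and decreasing, so they have a common point. By \eqref{sq}, the motion from this point has zero cost, and hence it is free. The supermartingale $|x(n)|_G^2$ is a.s. bounded, so Lemma 3 gives $\chi(x(n))\le0$. Thus $x_0\in N^0(\theta)$, which contradicts $|x_0|_G=1$.

Therefore $q_j(\alpha)\le1-1/j$ for some $j=j(\alpha)$. Apply (R) to the events $\{q_j(S^n\alpha)\le1-1/j\}$ and keep every $j$-th time of occurrence. Submultiplicativity shows that $q_n$ decays exponentially. So does $\E\int_n^\infty|u|^2dt\le L\,\E|x(n)|_G^2$.

Let $d_n=\dist(x(n),N_n^0)$. By (R) and \eqref{ker}, $d_n\le C|x(n)|_G$ on a set of times of positive density, where the set and $C$ depend only on $\alpha$. Subtracting from $x$ the free motion of the projection of $x(n)$ on $N_n^0$, and using Lemma 1, we get
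\[
\E d_{n+1}^2\le\kappa_n\Big(\E d_n^2+\E\int_n^{n+1}|u|^2dt\Big).
\]
The product of the $\kappa_n$ over a gap in this set of times is $e^{o(n)}$, again by (R). This proves \eqref{mod}.

Let $G'$ be another such solution. The kernels coincide, so by (R) we have $G'(n_i,\cdot)\le CG(n_i,\cdot)$ along a sequence $n_i\to\infty$ depending only on $\alpha$. Apply \eqref{sq} for $G'$ to the feedback of $G$, from any initial data. This gives
\[
|x_0|_{G'}^2\le|x_0|_G^2+C\,\E|x(n_i)|_G^2 .
\]
Hence $G'\le G$, and by symmetry $G'=G$. \textit{End of proof of Lemma 6.}

\textit{Proof of Theorem 2.}

\textbf{I. The Riccati equations.} Fix $(s,\theta)$. The pairs $(x_0,u)$ with $u$ stabilizing and of finite cost form a vector space, on which $I_u$ is a non-negative quadratic form. Taking the infimum over $u$ gives a quadratic form $V=|x_0|^2_{G(s,\theta)}$.

For each $\varepsilon>0$ there are stabilizing controls that depend linearly on $x_0$ and cost at most $V+\varepsilon|x_0|^2$. Indeed, choose nearly optimal controls for the basis vectors and extend linearly. The excess cost is then a non-negative quadratic form with small trace.

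Appending such controls at time $t$ to any admissible control shows that $V(s,\cdot)$ is at most the optimal cost on $[s,t]$ with terminal cost $V(t,\cdot)$. The opposite inequality follows from \eqref{tail}. Hence $G$ solves \eqref{ric}.

The pairs $(\alpha,u)\in\mathcal A\times L^2(dt\times\PP)$ for which $u$ is admissible, stabilizing and cheaper than a given number form a Borel set. Its projection on $\mathcal A$ is analytic, so $G$ is $\mu$-measurable. Shift invariance of the noise makes $G$ stationary. By Lemma 6, it only remains to prove \eqref{ker}. Write $G_n=G(n,\theta(n))$.

\textbf{II. One inclusion.} If $V(0,\theta,x_*)=0$, apply Lemma 5 and \eqref{force} to stabilizing controls whose costs tend to zero. This gives $\ker G_n\subset N_n^0$. Also, by \eqref{sq}, the motion with $u=Fx$ from a point of $\ker G_n$ is free and stays in the kernel. Thus $\Phi_n\ker G_n\subset\ker G_{n+1}$ a.s.

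Let $P_n$ now denote the orthogonal projection on $(\ker G_n)^\perp$, and put $X_n=P_nN_n^0\subset N_n^0$. Then $P_{n+1}\Phi_nX_n\subset X_{n+1}$. Assume, for a contradiction, that $\QQ\{X_0\ne\{0\}\}>0$.

\textbf{III. A consequence of waiting.} If $x_0\in N^0(\theta)$ and $|x_0|_G>0$, then
\begin{equation}\label{wait}
\PP\{|\Phi(n,0)x_0|_{G_n}\ge|x_0|_{G_0}\text{ for all }n\}>0 .
\end{equation}
Otherwise the first integer $\tau$ at which this inequality fails is a.s. finite. Use $u=0$ up to time $\tau$, at no cost. On $\{\tau=n\}$ continue with the controls of step I, with $\varepsilon_n$ chosen so that $\sum_n\varepsilon_n\E|\Phi(n,0)x_0|^2\le\varepsilon$. The resulting control is stabilizing. Letting $\varepsilon\to0$ gives
\[
|x_0|_{G_0}^2\le\E|\Phi(\tau,0)x_0|^2_{G_\tau}<|x_0|_{G_0}^2,
\]
which is impossible.

\textbf{IV. A stationary direction.} We construct a measure-preserving extension of $(\Omega,\QQ)$ carrying a stationary sequence $\hat x_n$ with the following properties:

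(a) $\hat x_n\in X_n$, and $|\hat x_n|=1$ if $X_n\ne\{0\}$;

(b) $P_{n+1}\Phi_n\hat x_n=|P_{n+1}\Phi_n\hat x_n|\,\hat x_{n+1}$;

(c) the noise after time $n$ is independent of the $\sigma$-algebra $\mathcal G_n$ generated by $\alpha$, $\theta(0)$, the noise up to time $n$, and $\hat x_0,\dots,\hat x_n$.

First define a sequence on $\Omega$ recursively by (b). At $n=0$, and whenever the left side of (b) vanishes, choose the new vector according to (a), as a measurable function of the subspace. This sequence has properties (a)--(c). Consider the joint law of $\omega\in\Omega$ and this sequence, and the Ces\`aro averages of its shifts. All of them satisfy (a)--(c) and have first marginal $\QQ$. The second coordinate lies in a compact metric space, the countable product of unit balls.

We use the compactness theorem for stable convergence \cite{JM}. It states that such a sequence of laws has a subsequence converging to a probability measure on all bounded test functions that are measurable in $\omega$ and continuous in the second coordinate. The shift preserves this class of functions, so the limit is invariant. Properties (a) and (b) say that certain non-negative test functions have integral zero. Property (c) says that $\phi\cdot(\psi-\E\psi)$ has integral zero whenever $\phi$ is a $\mathcal G_n$-measurable test function and $\psi$ is a bounded function of the noise after $n$. So all three properties pass to the limit.

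\textbf{V. The seminorm cannot increase in this direction.} Put $\rho_n=|\Phi_n\hat x_n|_{G_{n+1}}/|\hat x_n|_{G_n}$, with $\rho_n=0$ if $\hat x_n=0$. By (b) and the invariance of the kernels,
\begin{equation}\label{prod}
|\Phi(j,n)\hat x_n|_{G_j}=\rho_n\cdots\rho_{j-1}|\hat x_n|_{G_n},\qquad j\ge n .
\end{equation}
We claim that $\rho_0\le1$ a.s. If not, then for some $\varepsilon>0$ the event $\{\rho_0\ge1+\varepsilon,\ |G_1|\le1/\varepsilon\}\in\mathcal G_1$ has positive probability. On this event $\hat x_1\ne0$. By (c), \eqref{wait} and \eqref{prod}, the stationary events
\[
\mathcal B_n=\{\rho_{n-1}\ge1+\varepsilon,\ \ |G_n|\le1/\varepsilon,\ \ \rho_n\cdots\rho_{j-1}\ge1\text{ for all }j>n\}
\]
have positive probability too.

Let $n_1<n_2<\dots$ be their times of occurrence. In the product $\rho_{n_i}\cdots\rho_{n_{i+1}-1}$, the last factor is at least $1+\varepsilon$, and the product of the others is at least $1$. Therefore
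\[
|\Phi(n_i,n_1)\hat x_{n_1}|\ge\sqrt\varepsilon\,(1+\varepsilon)^{i-1}|\hat x_{n_1}|_{G_{n_1}} .
\]
Since $n_i=O(i)$ by (R), this is exponential growth. It contradicts $\hat x_{n_1}\in N^0_{n_1}\subset Z_{n_1}$, and the claim is proved.

\textbf{VI. The contradiction.} By step V, \eqref{prod}, (c) and Fubini's theorem, for a set of $\alpha$ of positive measure there are $\theta$ and $\zeta_0\in N^0(\theta)$ with the following property. We have $|\zeta_0|_G=1$, and the free motion $\zeta(t)$ from $\zeta_0$ satisfies $|\zeta(n)|_G\le1$ a.s. for all $n$.

This motion has zero cost, so $M\zeta=0$ almost everywhere. Then \eqref{sq} with $u=0$ gives $F\zeta=0$ almost everywhere. Let $u$ be a stabilizing control of finite cost from $\zeta_0$, with trajectory $x$. Identity \eqref{sq} is an equality of quadratic forms in $(x_0,u)$. Polarizing it on the pairs $(\zeta_0,0)$ and $(\zeta_0,u)$ gives $\E\,\zeta(n)^TG_nx(n)=1$. By the Cauchy--Schwarz inequality and \eqref{tail},
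\[
1\le\E|x(n)|_G^2\le\E\int_n^\infty W\,dt\to0 .
\]
This contradiction proves \eqref{ker}.

\textit{End of proof of Theorem 2.}

\textit{Proof of Theorem 3.}

\textbf{I.} Assume 1). Then $V$ is finite, and it vanishes on $N^0$ by Theorem 2. From a point of $N^0$ the optimal control has zero cost, so it is $u=0$. Hence the free motions from $N^0$ tend to zero a.s. Applying this to a basis, we see that a.s., for some $j$, the event
\[
\{|\Phi(n',n)y|\le|y|/2\ \text{ for all }y\in N_n^0,\ n'\ge n+j\}
\]
occurs at $n=0$. Keep every $j$-th time of its occurrence, say $0=n_0<n_1<\dots$. Then $|\Phi(n,0)y|\le2^{-i}|y|$ for $y\in N_0^0$ and $n\ge n_i$. Since $n_i=O(i)$, we get $N^0=N^-$. This proves 4).

\textbf{II.} Condition 4) implies 2) by Theorem 2, and 2) implies 3) by Lemma 6.

\textbf{III.} Let $N^0=N^-$, and let a control satisfy \eqref{mod}. Put $d_n=\dist(x(n),N_n^0)$. By \eqref{force} and the Borel--Cantelli lemma, $\chi(d_n)<0$ and $\chi(f_n^*)<0$ a.s. Apply the strict form of Lemma 3, taking for its matrices $G_n$ the projections on $(N_n^0)^\perp$. It gives $\chi(x(n))<0$. Since $\sup_{[n,n+1]}|x|\le\Phi_n^*|x(n)|+f_n^*$, the solution decays exponentially a.s.

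The component of $x(n)$ in $N_n^0$ contributes nothing to the cost. So the cost on $[n,n+1]$ is at most $C\kappa_n$ times the left side of \eqref{mod}, and the total cost is finite. From any other initial time, wait until the next integer and use linear combinations of such controls. Thus 3) implies 4).

\textbf{IV.} Assume the equivalent conditions 2)--4). By Lemma 6 and step III, the feedback $Fx$ is stabilizing. Its cost is at most $|x_0|_G^2$ by \eqref{sq}, and $|x_0|_G^2=V$ by Theorem 2. This proves 1).

For any stabilizing control of finite cost, \eqref{tail} and \eqref{sq} give
\[
I_u=V+\E\int_s^\infty|u-Fx|_{\mathcal R}^2\,dt,
\]
which proves uniqueness. The fundamental matrix of the closed system is a.s. bounded on $[s,\infty)$, so stability in probability follows from linearity.

\textit{End of proof of Theorem 3.}

\textbf{Remark 1.} Under (S), a stationary positive definite solution of \eqref{ric} and its feedback satisfy \eqref{concl} if and only if $N^0=\{0\}$. This is the exact condition under which the synthesis proposed in \cite[Theorem 3]{L} yields \eqref{concl}. Similarly, suppose that a periodic system has a periodic mean-square stabilizing solution $G^+\ge0$. Then $V\le|x|^2_{G^+}$, so $\ker G^+(0,\theta)\subset N^0(\theta)$. By Theorem 2, $G^+$ gives the optimal cost if and only if it vanishes on $N^0$.

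\textbf{Example 2.} Let $dx=(ax+u)dt+\sigma x\,dw$, $x(t_k)=Jx(t_k-)$ with $J\ne0$, and $W=u^2$. Let $K$ be a typical realization of a Poisson process of rate $\lambda$, so that $\inf_k(t_{k+1}-t_k)=0$. The control $u(t)=-\Phi(t-,s)x_0$ on $(s,s+1]$ brings the state to zero, so $V$ is finite. The exponent of free motion is
\[
\chi_0=a-\sigma^2/2+\lambda\ln|J| .
\]
By Theorem 3, the problem is solvable if and only if $\chi_0\ne0$. For $\chi_0>-\sigma^2$, equations \eqref{ric} have the positive stationary solution
\[
G(s)=\Big(\int_s^\infty e^{-(2a+\sigma^2)(t-s)}|J|^{-2\#(K\cap(s,t])}\,dt\Big)^{-1}.
\]
The feedback $u=-Gx$ is optimal if $\chi_0>0$. If $\chi_0<0$, the optimal control is $u=0$. If $\chi_0=0$, then $V=0$, and the infimum is not attained for $x_0\ne0$.

\textbf{Example 3.} Let $dx_1=u_1dt+x_1dw_1$, $dx_2=(x_2+u_2)dt+x_2dw_2$ and $W=|u|^2$. The exponents of free motion are $-1/2$ and $1/2$, so $N^0=N^-$ is the first axis and $G=\operatorname{diag}(0,3)$. The minimal non-negative solution of \eqref{ric} is $0$, and the mean-square stabilizing one is $\operatorname{diag}(1,3)$. If $u_1$ is removed, the system cannot be stabilized in the mean square, but the problem remains solvable with the same $G$.

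\section{Stabilization of systems with bounded nonlinearities}\label{s6}

We return to nonlinear systems and make Theorem 1 explicit. The answer is determined by the linear approximation at infinity. In this section $W_0=x^TMx+u^TDu$, and $V$ is the optimal cost of the nonlinear problem.

\textbf{Theorem 4.} Let:

1) a linear system \eqref{lin}, \eqref{linimp} of period $1$, with cost $W_0$, satisfy (S) and the equivalent conditions of Theorem 3, and let $G$ be its Riccati solution;

2) the system \eqref{sde}, \eqref{imp} have the same noise, chains and set $K$, and let its coefficients be Lipschitz in $(x,u)$ and differ from the linear ones by uniformly bounded terms (in $L^2(\Pi)$ for $c$);

3) $L^{-1}W_0-L\le W\le L(W_0+1)$.

Then a Bellman pair $(v,u^0)$ of the nonlinear system satisfies \eqref{concl} if and only if there is $C<\infty$ such that
\begin{equation}\label{growth}
v(n,\theta,x)\le C\big(1+x^TG(0,\theta)x+\ln^+|x|\big)\quad\text{for all }\theta,\ x\text{ and integers }n\ge0 .
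\end{equation}
In particular, if $C^{-1}|x|^2\le v\le C|x|^2$, then \eqref{concl} holds if and only if $N^0(\theta)=\{0\}$ for all $\theta$.

\textit{Proof of Theorem 4.} At integer times, $|x|_G$ and $\dist(x,N^0)$ are equivalent seminorms. The matrix $F$ is bounded, and $\kappa_n$ is constant.

Let $\Psi$ be the fundamental matrix of the linear system closed by $Fx$. It agrees with $\Phi$ on $N^0$. The variables $Y_n=n^{-1}\ln|\Psi(n,0)|$ have an a.s. negative upper limit, by Theorem 3. Their positive parts are uniformly integrable, since $\E e^{Y_n}\le(\E|\Psi(n,0)|^2)^{1/2n}\le C$. By Fatou's lemma, $\E Y_n<0$ for all large $n$. Also $(\E|\Psi|^p-1)/p\downarrow\E\ln|\Psi|$ as $p\downarrow0$. Together with Lemma 6, this gives an integer $l$ and numbers $p,\gamma\in(0,1)$ such that, for every initial structure,
\begin{equation}\label{contr}
\E|\Psi(l,0)|^p\le\gamma,\qquad \E|\Psi(l,0)x|_G^2\le\tfrac14|x|_G^2 .
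\end{equation}

\textbf{I. A lower bound.} We show that
\begin{equation}\label{low}
|x|_G^2\le C(1+V(n,\theta,x)).
\end{equation}
Otherwise there are initial data $(n_i,\theta,x_i)$ and stabilizing controls $u_i$ with $(1+I_{u_i})/R_i^2\to0$, where $R_i=\dist(x_i,N^0(\theta))$. Shift time by $n_i$, which does not change the linear part. Subtract from the $i$-th trajectory the linear free motion of the projection of $x_i$ on $N^0(\theta)$, and divide by $R_i$.

The subtracted motion is annihilated by $M$, and it tends to zero a.s. because $N^0=N^-$. So the resulting processes $x^i$ tend to zero a.s. By Lemma 1 and hypotheses 2) and 3),
\[
\E(f_n^{i*})^2\le C(1+I_{u_i})/R_i^2,\qquad \E\int_0^T|x^i|_M^2dt\le C(T+I_{u_i})/R_i^2 .
\]
Along a subsequence, $x^i(0)$ converges to a unit vector orthogonal to $N^0(\theta)$. This contradicts Lemma 5.

\textbf{II. Necessity.} Apply the feedback $Fx$ to the nonlinear system from an integer time $n$. Put $x_j=x(n+jl)$, and let $\E^j$ denote $\E_{n+jl}$. On the $j$-th interval of length $l$, the trajectory differs from $\Psi(t,n+jl)x_j$ by a process whose supremum has conditional second moment at most $C$. By \eqref{contr},
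\[
\E^j|x_{j+1}|^p\le\gamma|x_j|^p+C,\qquad \E^j|x_{j+1}|_G^2\le\tfrac12|x_j|_G^2+C .
\]
By \eqref{sq} and hypothesis 3), the conditional cost of this interval is at most $C(1+|x_j|_G^2)$.

By Jensen's inequality there are $R,\delta>0$ such that $\E^j\ln(1+|x_{j+1}|^p)\le\ln(1+|x_j|^p)-\delta$ whenever $|x_j|>R$. Let $\tau=\min\{j:|x_j|\le R\}$. Summing these inequalities up to $\tau$ gives
\[
\E\tau\le\delta^{-1}\ln(1+|x_0|^p),\qquad \E\sum_{j<\tau}|x_j|_G^2\le2|x_0|_G^2+C\,\E\tau .
\]
At time $n+\tau l$ switch to $u^0$. This stabilizes the system at a further cost of at most $\varphi_2(R)$. Hence $V(n,\theta,x)\le C(1+|x|_G^2+\ln^+|x|)$, and \eqref{concl} implies \eqref{growth}.

\textbf{III. Sufficiency.} Assume \eqref{growth}. Take any stabilizing control of finite cost and an integer $n\ge s$, and again put $x_j=x(n+jl)$. By \eqref{low} and \eqref{tail}, the variables $|x_j|_G^2$ are uniformly integrable.

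Let $y_j$ be the projection of $x_j$ on $N^0_{n+jl}$. Since $\Psi=\Phi$ on this subspace, Lemma 1 gives
\[
\E|x_{j+1}-\Psi(n+jl+l,n+jl)y_j|^2\le C\Big(1+\E|x_j|_G^2+\E\int_{n+jl}^{n+jl+l}|u|^2dt\Big)\le C .
\]
Thus $\E|x_{j+1}|^p\le\gamma\E|x_j|^p+C$. So the $p$-th moments are bounded, and $\ln^+|x_j|$ is uniformly integrable. By \eqref{growth}, the values of $v$ at the times $n+jl$ are uniformly integrable as well. They tend to zero a.s., so condition 3) of Theorem 1 holds.

\textit{End of proof of Theorem 4.}

\section{Discussion}

Two kinds of stability enter the answer. Modulo $N^0$, almost sure stabilization at finite cost already implies mean-square stabilizability. On $N^0$ only the almost sure exponents matter, and second moments may grow, as in Example 3. The case $N^0\ne N^-$ plays the role of an unobservable mode on the imaginary axis. Example 2 shows that it can occur while the Riccati equations have a positive solution.

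The results have the following limits. Theorem 1 allows arbitrary time dependence, but its condition involves $V$. Theorems 2 and 3 hold for every periodic system satisfying (S), but only for almost every member of a general stationary family. Their use requires the signs of Lyapunov exponents, which seldom have closed forms. Theorem 4 does not cover unbounded perturbations or a linear part with $N^0\ne N^-$. Concentration points of impulses, studied in \cite{L23,L25}, are not treated here.

\section{Conclusions}

We have found the condition that must be added to the optimal stabilization theorem of \cite{L}, and shown that it is both necessary and sufficient. For linear systems satisfying (S), we have characterized solvability and constructed the optimal control, with no lower bound on the distance between impulses. Positive definiteness of the Riccati solution is replaced by the requirement $\ker G=N^0=N^-$. In the periodic case, the same solution determines which Bellman pairs give the optimal cost under bounded nonlinear perturbations.

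\end{document}
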